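\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\begin{document}

\title{On the Price Threshold for Approximating Net Profit\\ with Preemptive Jobs in Green Data Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study offline net profit maximization for preemptive parallel jobs in a green data center with time-varying brown energy prices. We show that its approximability has a sharp threshold at the service charging rate. If no price exceeds this rate, then a randomized polynomial-time algorithm earns a constant fraction of the optimal net profit in expectation. It needs no slack in the deadlines and never migrates a job. If prices may exceed the rate by any fixed percentage, then approximation within $n^{1-\varepsilon}$ is NP-hard for $n$ jobs, while a factor $n$ is trivial. This lower bound uses a horizon and node counts written in binary. When these are polynomially bounded, it remains NP-hard to achieve any constant factor, and a factor $(\log n)^{1-\varepsilon}$ would put NP in quasi-polynomial time. These last two bounds hold even for node requirements within a factor $2$ of each other, a case in which we give an $8$-approximation for the non-preemptive problem.
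\end{abstract}

\section{Introduction}

A \emph{data center} sells computing time and buys electricity. A \emph{green data center} also has its own supply of renewable, or ``green'', energy. This supply is free, but it changes over time and cannot be stored. Any further demand is met by ``brown'' energy from the grid, at a price that also changes over time. The provider decides which jobs to accept and when to run them, and keeps the difference between the revenue and the electricity bill.

Wang, Zhang and Li~\cite{WZL} formulated this problem and named it GDC-RM. They studied online algorithms and used the offline optimum as their benchmark. They showed that the benchmark is NP-hard to compute and gave integer programs for it, but no approximation guarantee for general jobs. This leaves a question that comes before any online consideration: \emph{How much of the optimal net profit can an efficient scheduler obtain when it knows all jobs, prices and green supplies in advance?}

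For preemptive jobs, the answer depends on how the brown prices compare with the rate $c$ that clients pay per node and time slot.

\begin{enumerate}
\item If every price is at most $c$, then a constant fraction can be obtained in expectation (Theorem~\ref{thm:alg}). Processing times, node requirements, windows and green supplies are arbitrary.
\item For any fixed $\delta>0$, prices in $[(1-\delta)c,(1+\delta)c]$ make the problem as hard to approximate as maximum independent set (Theorem~\ref{thm:clique}). The reduction uses many distinct prices, and its horizon and node counts are exponentially large.
\item No constant factor is possible, unless $\mathrm{P}=\mathrm{NP}$, in two further cases (Theorem~\ref{thm:log}). In the first, prices are at most $(1+\delta)c$ and the horizon and node counts are polynomial. In the second, numbers are binary and there is a single, prohibitively high price.
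\end{enumerate}

The hardness for polynomial horizons is caused by preemption. Its instances have node requirements within a factor $2$, and without preemption such instances have an $8$-approximation at all prices (Theorem~\ref{thm:nonpre}).

\subsection{Problem formulation}

We follow the offline model in the appendix of~\cite{WZL}, which has a general price function $b(t)$. The on-peak/off-peak tariff in the main text of that paper is a special case. We write $z^+=\max\{z,0\}$.

\paragraph*{Machine resources}
There are $M$ nodes and time slots $1,\dots,T$. A busy node consumes one unit of energy per slot.

\paragraph*{Jobs}
There are $n$ jobs. Job $j$ has a \emph{window} $W_j$, which is the interval of slots from its release time to its deadline. It has a processing time $p_j\le |W_j|$ and a node requirement $q_j\le M$, both positive integers. Its \emph{laxity} is $\lambda_j=|W_j|-p_j$.

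A schedule accepts some jobs and gives each of them a set $S_j\subseteq W_j$ of exactly $p_j$ slots. The \emph{load} $L(t)=\sum_{j:\,t\in S_j}q_j$ must not exceed $M$. The schedule is \emph{non-migratory} if each accepted job has a fixed set of $q_j$ nodes, and jobs that share a slot have disjoint sets. It is \emph{non-preemptive} if every $S_j$ is an interval. Preemption is allowed unless we say otherwise. The model of~\cite{WZL} forbids migration; our results hold under both conventions.

\paragraph*{Deadline-driven revenue}
An accepted job pays $v_j$. In GDC-RM, $v_j=c\,p_jq_j$, where $c$ is the \emph{service charging rate}. All our lower bounds use this revenue, while our algorithms allow more general ones.

\paragraph*{Time-sensitive costs}
Slot $t$ has an integer green supply $g(t)\ge0$ and a rational brown price $b(t)\ge0$. Both are given as lists of intervals on which they are constant, with numbers in binary.

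\paragraph*{Objective}
We maximize
\[
\text{net profit}=\sum_{j\text{ accepted}}v_j-\sum_t b(t)\,\bigl(L(t)-g(t)\bigr)^+ ,
\]
and denote the maximum by $\OPT$. A $\gamma$-approximation earns at least $\OPT/\gamma$.

\subsection{Related work}

The model goes back to the GreenSlot scheduler of Goiri \emph{et al.}~\cite{Goiri}. The analysis of the online algorithm Random-Fit in~\cite{WZL,WZYL} concerns jobs of identical size. The hardness proofs in~\cite{WZL} use prohibitive brown prices and give no approximation gap.

Among the work on preemptive jobs without energy costs, weighted throughput on one machine has a pseudo-polynomial algorithm~\cite{Lawler}. Kalyanasundaram and Pruhs~\cite{KP} showed that migration of sequential jobs can be eliminated at a constant-factor loss. The closest result for parallel jobs is due to Sarpatwar, Schieber and Shachnai~\cite{SSS}. They obtain a constant factor when $p_j\le\sigma|W_j|$ for a constant $\sigma<1/4$, or for a constant $\sigma<1$ if the windows are laminar. Their jobs are not tied to particular nodes. Theorem~\ref{thm:alg} removes the slack assumption, avoids migration and includes energy costs. Its proof uses random sampling with alteration (see~\cite{CVZ}) and a reduction of laxities in the spirit of Chen, Megow and Schewior~\cite{CMS}.

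Without preemption and without brown energy, the problem is unsplittable flow on a path with time windows. Grandoni, Ingala and Uniyal~\cite{GIU} gave an $O(\log n/\log\log n)$-approximation for it, and Armbruster \emph{et al.}~\cite{AGHTW} proved it APX-hard. Theorem~\ref{thm:log}(b) concerns its preemptive counterpart.

Theorem~\ref{thm:log} goes through the discrete independent set problem, in which two regions conflict when they share one of a given set of points~\cite{CH,EHR}. We prove a nearly logarithmic lower bound for rectangles, which we have not seen in earlier work. The arrangement of rectangles is adapted from a coloring construction of Pach and Tardos~\cite{PT}.

\section{Algorithms}

\begin{theorem}\label{thm:alg}
Suppose that $b(t)\le c$ for all $t$ and $v_j\ge c\,p_jq_j$ for all $j$. A randomized polynomial-time algorithm finds a non-migratory preemptive schedule with expected net profit at least $\OPT/22000$, where the optimal schedule may migrate jobs.
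\end{theorem}

We have not optimized the constant. Before the proof, we split the objective into three parts. Put
\[
w_j=v_j-c\,p_jq_j\ge0,\qquad \phi_t(L)=(c-b(t))L+b(t)\min\{L,g(t)\}.
\]
The net profit is $\sum_{j\text{ accepted}}w_j+\sum_t\phi_t(L(t))$. Each $\phi_t$ is concave and nondecreasing with $\phi_t(0)=0$, so it is subadditive.

Call a job \emph{loose} if $p_j\le|W_j|/4$ and \emph{tight} otherwise. Call it \emph{narrow} if $q_j\le M/2$ and \emph{wide} otherwise. Fix an optimal schedule. Let $\OPT_1$ be the net profit of its loose jobs alone. Let $\OPT_2$ and $\OPT_3$ be the sums $\sum_t\phi_t$ and $\sum_jw_j$ for its tight jobs alone. Then
\begin{equation}\label{eq:split}
\OPT\le \OPT_1+\OPT_2+\OPT_3 .
\end{equation}

\subsection{Stretching the jobs}

A job that loses a single slot pays nothing, so we make jobs longer before we round. The tool is a discrete form of the Hardy--Littlewood maximal inequality. For a finite set $A\subseteq\mathbb Z$ and an integer $K\ge1$, let $A^{(K)}$ be the union of all integer intervals $I$ with $|A\cap I|\ge|I|/K$.

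\begin{lemma}\label{lem:max}
We have $|A^{(K)}|\le2K|A|$. For every interval $W$, we have $|A^{(K)}\cap W|\ge\min\{|W|,K|A\cap W|\}$.
\end{lemma}

\begin{proof}
Take a minimal subfamily of the defining intervals with the same union. It covers each point at most twice, so $|A^{(K)}|\le\sum_I K|A\cap I|\le2K|A|$.

For the second claim, assume $W\not\subseteq A^{(K)}$, and let $I$ be a maximal interval in $A^{(K)}\cap W$. Some point of $W$ next to $I$ lies outside $A^{(K)}$. Adding it to $I$ gives an interval that is not a defining one, so $K|A\cap I|<|I|+1$, that is, $K|A\cap I|\le|I|$. Sum over all such $I$ and use $A\subseteq A^{(K)}$.
\end{proof}

A \emph{fractional schedule} with lengths $P_j$ and capacity $C$ is a solution of
\begin{equation}\label{eq:lp}
0\le y_{jt}\le x_j\le1,\qquad \sum_{t\in W_j}y_{jt}=P_jx_j,\qquad \sum_jq_jy_{jt}\le C,
\end{equation}
where $y_{jt}=0$ for $t\notin W_j$. It is \emph{complete} if every $x_j$ equals $1$.

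\begin{lemma}\label{lem:stretch}
Consider a set of jobs that can all be accepted in one schedule.
\begin{enumerate}
\item[(a)] If they are loose, they have a complete fractional schedule with lengths $3p_j$ and capacity $24M$.
\item[(b)] If they are tight, they have one with lengths $|W_j|-\lambda_j/8$ and capacity $64M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Build a network with capacity $q_jP_j$ from the source to job $j$, capacity $q_j$ from $j$ to each slot of $W_j$, and capacity $C$ from each slot to the sink. By the max-flow min-cut theorem, it suffices to show that every slot set $A$ satisfies
\[
\sum_jq_jz_j\le C|A|,\qquad\text{where } z_j=(P_j-|W_j\setminus A|)^+ .
\]
Let $(S_j)$ be the given schedule, and consider a job with $z_j>0$.

In case (a), $|A\cap W_j|>|W_j|/4$, so $W_j\subseteq A^{(4)}$. Thus $z_j\le3p_j=3|S_j\cap A^{(4)}|$, and the sum is at most $3M|A^{(4)}|\le24M|A|$.

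In case (b), $z_j=|A\cap W_j|-\lambda_j/8\le|W_j|<4p_j$. By Lemma~\ref{lem:max},
\[
|S_j\cap A^{(8)}|\ge|W_j\cap A^{(8)}|-\lambda_j\ge\min\{p_j,8z_j\}\ge z_j/4 .
\]
So the sum is at most $4M|A^{(8)}|\le64M|A|$.
\end{proof}

\subsection{Scheduling loose jobs}

Each loose job reserves twice as many slots as it needs. Algorithm~\ref{alg:loose} uses the objective
\[
\Phi(x,y)=\sum_jw_jx_j+\sum_t(c-b(t))\sum_jq_jy_{jt}+\sum_tb(t)\min\Bigl\{g(t),\sum_j\min\{q_j,g(t)\}\,y_{jt}\Bigr\},
\]
whose maximization over~\eqref{eq:lp} is a linear program.

\begin{algorithm}[h]
\caption{Loose jobs}\label{alg:loose}
\begin{algorithmic}[1]
\STATE Maximize $\Phi$ over fractional schedules of the loose jobs with lengths $2p_j$ and capacity $M/12$.
\STATE Independently for each $j$, sample $j$ with probability $x_j$. A sampled job reserves a random set of exactly $2p_j$ slots, which contains $t$ with probability $y_{jt}/x_j$.
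\STATE Arrange the nodes in a cycle. Give each sampled job an independent uniform arc of $q_j$ nodes.
\STATE Order the jobs by nonincreasing $q_j$. A slot reserved by $i$ is \emph{clean} if no earlier sampled job whose arc meets the arc of $i$ has reserved it.
\STATE Accept each sampled job $i$ with at least $p_i$ clean slots. Run it on its arc, in a uniformly random cyclic segment of $p_i$ of its clean slots.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:loose}
Algorithm~\ref{alg:loose} gives a non-migratory schedule with expected net profit at least $\OPT_1/9600$.
\end{lemma}

\begin{proof}
If two jobs run in one slot, the slot is clean for the later job, so their arcs are disjoint. Hence the schedule is feasible and non-migratory.

Let $(S_j)$ be the optimal schedule restricted to loose jobs, and let $y^*$ be given by Lemma~\ref{lem:stretch}(a). For these jobs put $x_j=1/150$ and $y_{jt}=(\mathbf 1[t\in S_j]+y^*_{jt})/300$. This point is feasible in Step~1, so the maximum of $\Phi$ is at least $\OPT_1/300$. We show that the algorithm earns at least $\Phi/32$ in expectation.

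Condition on job $i$ being sampled, on its reserved set and on its arc. The arc of an earlier job $j$ meets this arc with probability at most $2q_j/M$. So a reserved slot $t$ fails to be clean with probability at most $\sum_j2q_jy_{jt}/M\le1/6$. By Markov's inequality, $i$ is rejected with probability at most $1/3$. With probability at least $1/2$, therefore, $t$ is clean and $i$ is accepted. In that event $i$ runs at $t$ with probability at least $1/2$. Without the conditioning, $i$ is accepted with probability at least $2x_i/3$ and runs at $t$ with probability at least $y_{it}/4$. This covers the first two terms of $\Phi$.

For the third term, fix $t$. Write $g=g(t)$, $a_j=\min\{q_j,g\}$ and $\mu=\sum_ja_jy_{jt}$, and assume $\mu>0$. Let $X_j$ indicate that $j$ runs at $t$. Reservations of different jobs are independent, so $\E[X_iX_j]\le y_{it}y_{jt}$ for $i\ne j$. Put $\theta=\min\{\mu,g\}/(4\mu)$ and $z_j=\theta a_jX_j/g\in[0,1]$. Then
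\[
\min\{1,L(t)/g\}\ge1-\prod_j(1-z_j)\ge\sum_jz_j-\sum_{i<j}z_iz_j .
\]
Taking expectations gives $\E\min\{g,L(t)\}\ge\theta\mu/4-\theta^2\mu^2/(2g)\ge\min\{\mu,g\}/32$.
\end{proof}

\subsection{Scheduling tight jobs}

\begin{lemma}\label{lem:cover}
We can find a non-migratory schedule with net profit at least $\OPT_2/64$.
\end{lemma}

\begin{proof}
For a set $\mathcal F$ of jobs, define its \emph{depth} by $D_{\mathcal F}(t)=\sum_{j\in\mathcal F:\,t\in W_j}q_j$. Let $D$ be the depth of the set of all tight jobs. Choose an inclusion-minimal set $\mathcal F$ of tight jobs with $D_{\mathcal F}\ge\min\{M,D\}$ everywhere. Then $\sum_t\phi_t(D_{\mathcal F}(t))\ge\OPT_2$.

By minimality, each window in $\mathcal F$ contains a slot of depth less than $2M$. A window containing $t$ therefore contains the nearest such slot on the left of $t$ or the nearest on the right, where $t$ itself counts for both sides. Hence $D_{\mathcal F}(t)<4M$.

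Scan $\mathcal F$ by release time, keeping narrow and wide jobs apart. Put each job into the first group of its kind whose depth stays at most $M$. A group that refuses a job has depth above $M/2$ at that job's release time. So there are at most $8$ groups of each kind. By subadditivity, some group $\mathcal G$ has $\sum_t\phi_t(D_{\mathcal G}(t))\ge\OPT_2/16$.

In order of release time, give each job of $\mathcal G$ its own nodes for its entire window. Run it in the $p_j$ slots of the window with the largest $\psi_t=\phi_t(D_{\mathcal G}(t))/D_{\mathcal G}(t)$. By concavity and tightness,
\[
\sum_t\phi_t(L(t))\ge\sum_{j\in\mathcal G}q_j\sum_{t\in S_j}\psi_t\ge\frac14\sum_{j\in\mathcal G}q_j\sum_{t\in W_j}\psi_t=\frac14\sum_t\phi_t(D_{\mathcal G}(t)).\qedhere
\]
\end{proof}

For $\OPT_3$ we cannot reserve entire windows, since many valuable jobs may have nested windows. We instead let each job pause throughout every interval in which it is mostly idle in a fractional schedule.

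\begin{lemma}\label{lem:tight}
We can find a non-migratory schedule with expected net profit at least $\OPT_3/12288$.
\end{lemma}

\begin{proof}
Treat the narrow and the wide tight jobs separately, and keep the better result. One of the two classes contributes at least $\OPT_3/2$. For this class, maximize $\sum_jw_jx_j$ over fractional schedules with lengths $|W_j|-\lambda_j/8$ and capacity $M/48$. Dividing the solution of Lemma~\ref{lem:stretch}(b) by $3072$ shows that the maximum is at least $\OPT_3/6144$. Discard the jobs with $x_j=0$.

Let $Z_j=\{t\in W_j:y_{jt}<x_j/2\}$. Since $\sum_{t\in W_j}(1-y_{jt}/x_j)=\lambda_j/8$, we have $|Z_j|\le\lambda_j/4$. Lemma~\ref{lem:max} gives $|Z_j^{(2)}|\le\lambda_j$. So we can fix a set $S_j$ of $p_j$ slots in $W_j\setminus Z_j^{(2)}$.

Order the jobs by nonincreasing window length. Call $j$ a \emph{blocker} of $i$ if $j$ is earlier and $S_j\cap S_i\neq\emptyset$. For a blocker $j$, choose an interval $I\subseteq W_j$ of length $|W_i|$ that contains a common slot. That slot is outside $Z_j^{(2)}$, so less than half of $I$ lies in $Z_j$. Thus $\sum_{t\in I}y_{jt}\ge x_j|W_i|/4$. All these intervals lie in one interval of length $3|W_i|$ around $W_i$. The capacity constraints on that interval give
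\[
\sum_{j\text{ blocker of }i}q_jx_j\le12\cdot\frac M{48}=\frac M4 .
\]

Sample each job $j$ independently with probability $x_j$. Accept a sampled job if its sampled blockers require at most $M/2$ nodes in total. By Markov's inequality, $i$ is accepted with probability at least $x_i/2$. In the order above, give each accepted job $i$ the $q_i$ lowest-numbered nodes not given to its accepted blockers. A narrow job finds at least $M/2$ such nodes. An accepted wide job has no sampled blocker and finds all $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Return the best of the schedules of Lemmas~\ref{lem:loose}--\ref{lem:tight}. The guarantee follows from~\eqref{eq:split}, since $9600+64+12288<22000$.

It remains to check the running time when $T$ and $M$ are in binary. Cut the horizon into pieces at all window boundaries and all changes of $g$ or $b$. By averaging, both linear programs have optimal solutions that are constant on pieces, so they have polynomial size.

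In Step~2 of Algorithm~\ref{alg:loose}, lay the expected numbers of reserved slots in the pieces end to end on $[0,2p_j)$. Count the points of a uniformly shifted integer lattice in each part. This rounds each number up or down, and preserves its expectation and the total. Then reserve a uniform cyclic segment of that length in each piece.

To compute $Z_j^{(2)}$, let $F$ have increment $1$ on $Z_j$ and $-1$ elsewhere. Then $t\in Z_j^{(2)}$ exactly when $\max_{e\ge t}F(e)\ge\min_{s<t}F(s)$. Both sides are piecewise linear with polynomially many pieces. Finally, choosing the lowest-numbered free nodes adds at most one breakpoint per job. So all slot sets and node sets are unions of polynomially many intervals.
\end{proof}

Taking $c=0$ and $b\equiv0$ gives the following.

\begin{corollary}
Maximum weighted throughput of preemptive parallel jobs with arbitrary windows on $M$ nodes has a randomized constant-factor approximation, with or without migration. Forbidding migration reduces the optimum by at most a constant factor.
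\end{corollary}

\subsection{Job non-preemptive setting}

\begin{theorem}\label{thm:nonpre}
For arbitrary prices and revenues, the non-preemptive problem can be approximated within $8\max\{1,\lceil\log_2(q_{\max}/q_{\min})\rceil\}$ in time polynomial in $T$ and the input length.
\end{theorem}

\begin{proof}
The cost $C_t(L)=b(t)(L-g(t))^+$ is convex and vanishes at $0$, so net profit is subadditive over sets of jobs. It therefore suffices to obtain a factor $8$ when all node requirements lie in $[q,2q]$.

Introduce tracks $h=1,\dots,n$. Job $j$ may use an interval $S\subseteq W_j$ of length $p_j$ on track $h$ if $2q(h-1)+q_j\le M$. This option has value
\[
v_j-\sum_{t\in S}\bigl[C_t(2q(h-1)+q_j)-C_t(2q(h-1))\bigr].
\]
We select at most one option per job, with disjoint intervals on each track. With the tracks laid end to end, this is weighted job interval selection, which has a polynomial-time $2$-approximation~\cite{BBFNS}.

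Add the selected jobs in order of their tracks. A job on track $h$ finds load at most $2q(h-1)$. So the schedule is feasible, and by convexity its net profit is at least the total value. Nodes can be assigned in order of starting time.

Conversely, split the intervals of an optimal schedule into layers. Each layer is a minimal subfamily of the remaining intervals with the same union as all of them. It covers each slot at most twice, so it splits into two families of disjoint intervals. Add the jobs layer by layer. A job in layer $\ell$ finds load at least $q(\ell-1)$ in each of its slots. It may therefore use track $\lceil\ell/2\rceil$, where its value is at least the net profit it adds. The parity of $\ell$ and the choice of family define four feasible selections. Their values sum to at least the non-preemptive optimum.
\end{proof}

\section{Hardness of the Problem GDC-RM}

In this section $v_j=c\,p_jq_j$, preemption is allowed, and $\varepsilon,\delta\in(0,1)$ are fixed rationals. All our instances have $M=\sum_jq_j$. Each job can then have its own nodes, so migration plays no role. We state the bounds for deterministic algorithms; they hold for randomized ones under the corresponding randomized assumptions.

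\begin{theorem}\label{thm:clique}
With $T$ and $M$ in binary, GDC-RM is NP-hard to approximate within $n^{1-\varepsilon}$. This holds even if all jobs are released together and all prices lie in $[(1-\delta)c,(1+\delta)c]$.
\end{theorem}

\begin{theorem}\label{thm:log}
In each of the following cases, GDC-RM is NP-hard to approximate within any constant, and it has no polynomial-time $(\log n)^{1-\varepsilon}$-approximation unless NP has quasi-polynomial-time algorithms.
\begin{enumerate}
\item[(a)] $T$ and $M$ are polynomial in $n$, $q_{\max}\le2q_{\min}$, and all prices lie in $[c,(1+\delta)c]$.
\item[(b)] Numbers are in binary, and there is a single price, so high that any use of brown energy makes the net profit negative.
\end{enumerate}
\end{theorem}

We first introduce some notation. Scale money so that $c=1$. The cost per node of slot $t$ for job $j$ running alone is
\[
u_j(t)=b(t)\bigl(1-g(t)/q_j\bigr)^+ .
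\]
The \emph{solo profit} of $j$ on a slot set $S$ is $\pi_j(S)=q_j\sum_{t\in S}(1-u_j(t))$. For any set of jobs,
\[
\Bigl(\sum_jq_j-g\Bigr)^+=\sum_j(q_j-g)^++\Bigl(\sum_j\min\{q_j,g\}-g\Bigr)^+ ,
\]
as one checks separately when some $q_j\ge g$ and when none is. Hence
\begin{equation}\label{eq:solo}
\text{net profit}=\sum_{j\text{ accepted}}\pi_j(S_j)-\sum_tb(t)\Bigl(\sum_{j:\,t\in S_j}\min\{q_j,g(t)\}-g(t)\Bigr)^+ .
\end{equation}
We call the last sum the \emph{interference}. It is nonnegative, so the best schedule with at most one job is an $n$-approximation. The exponent in Theorem~\ref{thm:clique} is thus optimal.

We write $\alpha(G)$ for the independence number of a graph $G$.

\begin{lemma}\label{lem:claims}
Let $G$ be a graph on the jobs, and let $\eta,w>0$. Suppose that each job $j$ \emph{claims} a set $C_j\subseteq W_j$ of $p_j$ slots, and that the following hold.
\begin{enumerate}
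\item[(i)] $u_j(t')\ge u_j(t)+\eta$ for all $t\in C_j$ and $t'\in W_j\setminus C_j$.
\item[(ii)] $\pi_j(C_j)=w$.
\item[(iii)] For each edge $\{i,j\}$ there are $m$ and $g\le\min\{q_i,q_j\}$ with $mg\eta\ge4w$, such that $C_i\cap C_j$ contains $m$ slots with green supply $g$ and price at least $\eta$.
\end{enumerate}
Then $\OPT\le w\,\alpha(G)$.
\end{lemma}

\begin{proof}
By (i) and (ii), $\pi_j(S_j)\le w-\eta q_j|C_j\setminus S_j|$ in every schedule. Take an optimal schedule with the fewest jobs. Deleting a job does not increase the interference, so every accepted job has positive solo profit. Thus $|C_j\setminus S_j|<w/(\eta q_j)$.

Suppose that adjacent jobs $i$ and $j$ are both accepted. Each misses fewer than $m/4$ of the slots in (iii), so both run in more than $m/2$ of them. Deleting $j$ lowers the interference by at least $\eta g$ in each such slot, hence by more than $2w$ in total. It loses solo profit at most $w$. This contradicts optimality. So the accepted jobs are independent in $G$, and~\eqref{eq:solo} gives the bound.
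\end{proof}

\subsection{Encoding an arbitrary graph}

For an edge $\{i,j\}$ with $i<j$ we need slots that are important to jobs $i$ and $j$ only. Job $i$ will want them for their green energy, and job $j$ will want them because its alternatives cost more. Jobs between $i$ and $j$ find them too expensive. Jobs above $j$ have earlier deadlines, and jobs below $i$ are too small to matter.

\begin{proof}[Proof of Theorem~\ref{thm:clique}]
Let $G$ be a graph on $\{1,\dots,n\}$. Put
\[
\eta=\frac{\delta}{2n},\qquad R=\Bigl\lceil\frac{16n^2}{\eta}\Bigr\rceil,\qquad w=\frac{\eta R^n}4,\qquad q_k=R^k,\qquad \beta_k=1+2k\eta .
\]
The horizon consists of zones $n,n-1,\dots,1$, in this order. The window of job $k$ consists of zones $n,\dots,k$. Zone $j$ contains:
\begin{itemize}
\item for each edge $\{i,j\}$ with $i<j$, a \emph{block} $(i,j)$ of $R^{n-i}$ slots with price $\beta_j$ and green supply $q_i$;
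\item a nonempty \emph{tuning block} with green supply $0$ and a price in $[1-\eta,1+\eta]$, chosen below.
\end{itemize}
Job $k$ claims its whole window except the blocks $(i,j)$ with $i<k<j$. We set $p_k=|C_k|$.

\paragraph*{Upper bound}
We check the conditions of Lemma~\ref{lem:claims}. For job $k$, a tuning slot costs at most $1+\eta$ per node, a block $(i,k)$ costs at most $\beta_k$, and a block $(i,j)$ with $k\le i$ costs $0$. So every claimed slot costs at most $\beta_k$. An unclaimed slot of the window costs at least $\beta_{k+1}(1-1/R)\ge\beta_k+\eta$. This gives (i). Condition (iii) holds because $R^{n-i}q_i\eta=4w$.

For (ii), choose the tuning blocks in the order $k=n,\dots,1$. Let $\sigma_k$ be the sum of $1-u_k(t)$ over the slots that $k$ claims outside its own tuning block. These slots are already fixed. Put $\Delta_k=\sigma_k-w/q_k$. Give the tuning block $h_k=\max\{1,\lceil|\Delta_k|/\eta\rceil\}$ slots and price $1+\Delta_k/h_k$. Then $\pi_k(C_k)=w$. We have $|\Delta_k|\le(n^2+1)R^n+\sum_{j>k}|\Delta_j|$, and the denominator of each $\Delta_k$ divides $4R^n$ times that of $\eta$. So all numbers have polynomially many bits. Lemma~\ref{lem:claims} gives $\OPT\le w\,\alpha(G)$.

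\paragraph*{Lower bound}
Run the jobs of a maximum independent set on their claims. Tuning slots cause no interference. Block $(i,j)$ is claimed by jobs $1,\dots,i$ and $j$, and at most one of $i$ and $j$ is accepted. Its interference is therefore at most
\[
R^{n-i}\beta_j\sum_{k<i}q_k\le4R^{n-1}.
\]
The total is at most $2n^2R^{n-1}\le w/2$. Hence $\OPT\ge w\,\alpha(G)/2$.

Approximating $\alpha(G)$ within $n^{1-\varepsilon'}$ is NP-hard for every $\varepsilon'>0$~\cite{Hastad,Zuckerman}. The theorem follows.
\end{proof}

\subsection{Encoding rectangles}

\begin{definition}
A \emph{rectangle system} consists of $n$ rectangles $X_j\times[\lo_j,\hi_j]$ in the grid $\{1,\dots,N\}^2$, where $N\le n$, and a graph $\Gamma$ on these rectangles. Each edge of $\Gamma$ has an \emph{edge point}, which lies in its two rectangles and in no other. Each rectangle has a \emph{private point}, which lies in that rectangle only.
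\end{definition}

\begin{lemma}\label{lem:rect}
For rectangle systems, $\alpha(\Gamma)$ is NP-hard to approximate within any constant. It has no polynomial-time $(\log n)^{1-\varepsilon}$-approximation unless NP has quasi-polynomial-time algorithms.
\end{lemma}

We prove Lemma~\ref{lem:rect} in the appendix. Both reductions below create one job per rectangle. Each slot belongs to a grid column, and slots are ordered by column. The window of job $j$ consists of all slots of the columns in $X_j$.

\begin{proof}[Proof of Theorem~\ref{thm:log}(a)]
Put $\eta=\delta/(32N^2)$, $w=\eta/4$ and $Q=\lceil20/\eta\rceil$. Let $\mu_j=(\lo_j+\hi_j)/2$. For each job $j$ and row $y$, define
\[
q_j=\Bigl\lceil\frac{QN}{N+\mu_j}\Bigr\rceil,\qquad b_y=1+\frac\delta2+2\eta(y^2+2yN),\qquad g_y=\Bigl\lceil\frac{4\eta yNQ}{b_y}\Bigr\rceil .
\]
Then $Q/2\le q_j\le Q$, $1\le g_y\le Q/4$ and $b_y\le1+11\delta/16$. A slot of \emph{type} $y$ has green supply $g_y$ and a price in $[b_y,b_y+\eta/4]$. For such a slot $t$,
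\begin{equation}\label{eq:parabola}
\Bigl|\,u_j(t)-\Bigl(1+\frac\delta2+2\eta\bigl((y-\mu_j)^2-\mu_j^2\bigr)\Bigr)\Bigr|\le\frac\eta2 .
\end{equation}
Indeed, the difference is $0$ at price $b_y$ if the two ceilings are omitted. The ceilings change $u_j(t)$ by at most $5/Q\le\eta/4$, and the increase in price changes it by at most $\eta/4$. In particular, $\delta/4\le u_j(t)-1\le\delta$.

Column $x$ contains:
\begin{itemize}
\item $f=n+2+\lceil8/\eta\rceil$ \emph{free} slots, with green supply $M$ and price $1$;
\item one slot of type $y$ and price $b_y$ for each edge point $(x,y)$;
\item a block of slots of type $y$, chosen below, for each private point $(x,y)$.
\end{itemize}
Job $j$ claims the free slots of its window and the slots of the points in its rectangle. We set $p_j=|C_j|$.

The value of $(y-\mu_j)^2$ at any row outside $[\lo_j,\hi_j]$ exceeds its value at any row inside by at least $1$. Free slots cost $0$. So~\eqref{eq:parabola} gives condition (i) of Lemma~\ref{lem:claims}. Condition (iii) holds with $m=1$.

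For (ii), let $\sigma_j\ge f-n$ be the sum of $1-u_j(t)$ over the slots that $j$ claims outside its private block. Let $\ell\in[\delta/4,\delta]$ be the value of $u_j-1$ on that block at price $b_y$. Give the block $h_j=\lfloor(\sigma_j-w/q_j)/\ell\rfloor\ge8/\eta$ slots. Now $\pi_j(C_j)/q_j$ exceeds $w/q_j$ by an amount in $[0,1)$. Raising the price of the block raises $u_j$ at rate $1-g_y/q_j\ge1/2$. So an increase of at most $2/h_j\le\eta/4$ makes $\pi_j(C_j)=w$. No other job claims this block.

Thus $\OPT\le w\,\alpha(\Gamma)$. Running an independent set on its claims causes no interference, so equality holds. Finally, $M\le nQ$ and $h_j\le4fN/\delta$, so $M$ and $T$ are polynomial in $n$. Apply Lemma~\ref{lem:rect}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}(b)]
Number the rectangles so that $\hi_1\le\dots\le\hi_n$. Put
\[
q_k=2^k,\qquad R=2n^2,\qquad A=2^nR^{N+1},\qquad s(y)=\sum_{k:\,\hi_k<y}q_k .
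\]
We create two kinds of blocks, each with an \emph{owner}.
\begin{itemize}
\item For an edge $\{i,j\}$ with $i<j$ and edge point $(x,y)$, column $x$ gets $R^y$ slots with green supply $q_j+s(y)$. The owner is $j$. Since $\hi_i\ge y$, we have $s(y)<q_i$.
\item For each job $j$, the first column of $X_j$ gets $A/q_j$ slots with green supply $q_1+\dots+q_j$. The owner is $j$.
\end{itemize}
A block with owner $j$ has supply in $[q_j,2q_j)$. Call it \emph{usable} by job $k$ if $k\le j$; these are exactly the jobs that fit into its supply. Job $k$ claims all usable slots of its window, except the edge blocks whose row is below $\lo_k$. Let $p_k$ be the number of claimed slots. Then
\[
A/q_k\le p_k\le2A/q_k+n^2R^N\le3A/q_k ,
\]
so $A\le v_k\le3A$. We set every price to $3nA+1$. One unit of brown energy then costs more than the total revenue.

Run an independent set on its claims. A block of the second kind has enough green energy for all jobs that claim it. Consider the block of an edge $\{i,j\}$ with point $(x,y)$. A job $k$ that claims it has $x\in X_k$ and $\lo_k\le y$. So either $\hi_k<y$, or rectangle $k$ contains the point and $k\in\{i,j\}$. The load is thus at most $s(y)+q_j$, and $\OPT\ge A\,\alpha(\Gamma)$.

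Conversely, an optimal schedule uses no brown energy. Job $k$ has fewer than $R^{\lo_k}/2$ usable unclaimed slots in its window. If accepted, it misses fewer than that many claimed slots. Adjacent accepted jobs $i<j$ would therefore each use more than half of their edge block. Some slot of it would have load at least $q_i+q_j>q_j+s(y)$, a contradiction. Hence $\OPT\le3A\,\alpha(\Gamma)$. All numbers have polynomially many bits, and Lemma~\ref{lem:rect} applies.
\end{proof}

\section{Conclusions}

With time-varying prices and binary input, the best approximation factor for preemptive GDC-RM jumps from a constant to $n^{1-o(1)}$ as soon as prices may exceed the charging rate, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same point separates constant from unbounded factors when the horizon and the number of nodes are polynomial. That bound applies in particular to every polynomial-time online algorithm.

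Two cases remain open. For polynomial $T$ and $M$, we do not know whether a polylogarithmic factor can be achieved at all prices. For an on-peak/off-peak tariff, we have a constant factor when both prices are at most $c$ and hardness when they are prohibitive, but we have no result for prices moderately above $c$.

\begin{thebibliography}{99}

\bibitem{AGHTW} A.~Armbruster, F.~Grandoni, E.~Husi\'c, A.~Tinguely and A.~Wiese. On the approximability of unsplittable flow on a path with time windows. arXiv:2503.17802, 2025.

\bibitem{BBFNS} A.~Bar-Noy, R.~Bar-Yehuda, A.~Freund, J.~Naor and B.~Schieber. A unified approach to approximating resource allocation and scheduling. \emph{J. ACM} 48, 2001.

\bibitem{CH} T.~M. Chan and S.~Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. \emph{Discrete Comput. Geom.} 48, 2012.

\bibitem{CVZ} C.~Chekuri, J.~Vondr\'ak and R.~Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM J. Comput.} 43, 2014.

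\bibitem{CMS} L.~Chen, N.~Megow and K.~Schewior. The power of migration in online machine minimization. In \emph{SPAA}, 2016.

\bibitem{CG} B.~Chor and O.~Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM J. Comput.} 17, 1988.

\bibitem{DKKMS} I.~Dinur, S.~Khot, G.~Kindler, D.~Minzer and M.~Safra. Towards a proof of the 2-to-1 games conjecture? In \emph{STOC}, 2018.

\bibitem{EHR} A.~Ene, S.~Har-Peled and B.~Raichel. Geometric packing under nonuniform constraints. \emph{SIAM J. Comput.} 46, 2017.

\bibitem{Goiri} \'I.~Goiri \emph{et al.} GreenSlot: scheduling energy consumption in green datacenters. In \emph{SC}, 2011.

\bibitem{GIU} F.~Grandoni, S.~Ingala and S.~Uniyal. Improved approximation algorithms for unsplittable flow on a path with time windows. In \emph{WAOA}, 2015.

\bibitem{Hastad} J.~H{\aa}stad. Clique is hard to approximate within $n^{1-\varepsilon}$. \emph{Acta Math.} 182, 1999.

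\bibitem{KP} B.~Kalyanasundaram and K.~Pruhs. Eliminating migration in multi-processor scheduling. \emph{J. Algorithms} 38, 2001.

\bibitem{KMS} S.~Khot, D.~Minzer and M.~Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. In \emph{FOCS}, 2018.

\bibitem{Lawler} E.~L. Lawler. A dynamic programming algorithm for preemptive scheduling of a single machine to minimize the number of late jobs. \emph{Ann. Oper. Res.} 26, 1990.

\bibitem{PT} J.~Pach and G.~Tardos. Coloring axis-parallel rectangles. \emph{J. Combin. Theory Ser. A} 117, 2010.

\bibitem{SSS} K.~Sarpatwar, B.~Schieber and H.~Shachnai. The preemptive resource allocation problem. arXiv:1811.07413, 2018.

\bibitem{WZL} H.~Wang, J.~X. Zhang and F.~Li. On time-sensitive revenue management and energy scheduling in green data centers. arXiv:1404.4865, 2014.

\bibitem{WZYL} H.~Wang, J.~X. Zhang, B.~Yang and F.~Li. Randomization improving online time-sensitive revenue maximization for green data centers. arXiv:1509.03699, 2015.

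\bibitem{Zuckerman} D.~Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory Comput.} 3, 2007.

\end{thebibliography}

\appendix

\section{Hardness of Rectangle Systems}

\begin{lemma}\label{lem:tiles}
Given a graph $H$ with vertex set $V$ and an integer $k\ge2$, we can construct in time $(k|V|)^{O(k)}$ a rectangle system and a number $\kappa>0$ such that
\[
\kappa k\,\alpha(H)/2\le\alpha(\Gamma)\le\kappa\bigl(k\,\alpha(H)+3|V|\bigr).
\]
\end{lemma}

\begin{proof}
Choose a prime $\rho$ with $k^2|V|\le\rho\le2k^2|V|$. Identify $V$ with a set of nonzero elements of $\mathbb F_\rho$, and put $\kappa=\rho^{4k+3}$.

\paragraph*{The rectangles}
Columns are words $x=(x_1,\dots,x_k)$ over the alphabet $\mathbb F_\rho^4$, ordered lexicographically with $x_1$ most significant. Rows are words $y=(y_1,\dots,y_k)$, ordered with $y_k$ most significant. So $N=\rho^{4k}$.

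For $1\le s\le k$, an \emph{$s$-tile} is the set of points with prescribed values of $x_1,\dots,x_s$ and $y_s,\dots,y_k$. It is a product of two intervals, and its \emph{label} is the inner product $\langle x_s,y_s\rangle$. For each $s$, the $\rho\kappa$ different $s$-tiles partition the grid. Each nonzero label occurs on $\kappa(1-\rho^{-4})$ of them. The rectangles of the system are the tiles with label in $V$. There are at least $N$ of them.

Two rectangles are adjacent in $\Gamma$ if their labels are adjacent in $H$ and some point lies in these two rectangles only. A private point of an $s$-tile is obtained by setting $y_r=0$ for $r<s$ and $x_r=0$ for $r>s$, since all its other tiles then have label $0$.

The rectangles whose labels lie in a maximum independent set of $H$ are independent in $\Gamma$. This gives the lower bound.

\paragraph*{Label sets at a point}
Let $\mathcal I$ be independent in $\Gamma$. For a point $(x,y)$, let $A_s$ be the set of labels of those $s$-tiles in $\mathcal I$ that can be reached from the point by changing at most $y_s$. Define $B_s$ in the same way by changing at most $x_s$. Put $F_s=A_s\cap B_s\subseteq V$.

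We claim that for a uniformly random point,
\begin{equation}\label{eq:mix}
\Pr[\text{its $s$-tile is in }\mathcal I]\le\frac{\E|F_s|}{\rho}+\frac{|V|}{\rho^2}.
\end{equation}
We use Lindsey's bound (see~\cite{CG}). For $U,U'\subseteq\mathbb F_\rho^4$ and $a\in\mathbb F_\rho$,
\[
\Pr[x_s\in U,\ y_s\in U',\ \langle x_s,y_s\rangle=a]\le\frac{\Pr[x_s\in U]\Pr[y_s\in U']}\rho+\frac1{\rho^2}.
\]
To verify it, expand the last event in additive characters. For a nontrivial character $\chi$, the matrix with entries $\chi(\langle x_s,y_s\rangle)$ has orthogonal rows and operator norm $\rho^2$. Its sum over $U\times U'$ thus has absolute value at most $\rho^6$, while there are $\rho^8$ pairs in all.

Now fix all letters other than $x_s$ and $y_s$. Then $A_s$ depends only on $x_s$, and $B_s$ only on $y_s$. If the $s$-tile is in $\mathcal I$ and has label $a$, then $a\in A_s\cap B_s$. Apply the bound with $U=\{x_s:a\in A_s\}$ and $U'=\{y_s:a\in B_s\}$, and sum over $a\in V$. This proves~\eqref{eq:mix}.

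\paragraph*{The upper bound}
Suppose that $(x,y)$ lies in no rectangle, and let $a\in F_s$ and $a'\in F_{s'}$ with $s<s'$. Change $y_s$ to reach an $s$-tile of $\mathcal I$ with label $a$. Change $x_{s'}$ to reach an $s'$-tile of $\mathcal I$ with label $a'$. Neither change affects the other tile. Then set $y_r=0$ for $r<s$ and $x_r=0$ for $r>s'$, which affects neither tile.

At the new point, the $r$-tiles with $r<s$ or $r>s'$ have label $0$. Those with $s<r<s'$ keep their labels, which are outside $V$. So the point lies in exactly two rectangles, both in $\mathcal I$. Hence $a$ and $a'$ are not adjacent in $H$.

It follows that the vertices lying in at least two of the sets $F_s$ are independent in $H$. Therefore $\sum_s|F_s|\le|V|+k\,\alpha(H)$ at every point outside all rectangles. A random point lies in some rectangle with probability at most $k|V|/\rho\le1/k$, and the sum never exceeds $k|V|$. So $\E\sum_s|F_s|\le k\,\alpha(H)+2|V|$. Summing~\eqref{eq:mix} over $s$ and multiplying by $\rho\kappa$ gives $|\mathcal I|\le\kappa(k\,\alpha(H)+3|V|)$.
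\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rect}]
We use the following consequence of the 2-to-2 games theorem~\cite{DKKMS,KMS}. For every integer $K>4$, it is NP-hard to distinguish graphs $G$ on $m$ vertices with $\alpha(G)\ge m/4$ from those with $\alpha(G)\le m/K$.

Let $H$ be the $d$-th lexicographic power of $G$, so that $|V|=m^d$ and $\alpha(H)=\alpha(G)^d$. Apply Lemma~\ref{lem:tiles} with $k=K^d$. In the first case $\alpha(\Gamma)\ge\kappa|V|(K/4)^d/2$. In the second, $\alpha(\Gamma)\le4\kappa|V|$. The gap is
\[
(K/4)^d/8=k^{1-\log4/\log K}/8 .
\]
With $d=1$ the reduction takes polynomial time, and the gap is an arbitrarily large constant.

For the second statement, fix a large constant $C$ and take the least $d$ with $K^d\ge(\log m)^C$. The reduction then takes quasi-polynomial time, and $\log n=O(kd\log m)=O(k^{1+2/C})$. For $K$ and $C$ large enough, the gap exceeds $(\log n)^{1-\varepsilon}$ for all large $m$.
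\end{proof}

\end{document}
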